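# Static Budget Allocation for Robust Ranking and Selection with Asymptotically Minimal Error Probability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to divide a simulation budget $n$ among $k$ designs and $m$ input scenarios when designs are ranked by their worst-case means. Outputs are independent and normal. The allocation is static and computed from the true parameters, and sample sizes are real numbers with a fixed positive lower bound. Earlier rules optimize a bound on the probability of false selection (PFS), or its exponential rate. Our benchmark is the minimum of the PFS itself.

We construct a convex program whose solution is within a factor $56km^3 2^m$ of this minimum, for every instance and every budget. For a fixed instance, the ratio tends to one as $n\to\infty$ if no scenario mean lies strictly between the two smallest worst-case means. For every other fixed instance, a number of convex programs polylogarithmic in $n$ gives a ratio tending to one. Under a nondegeneracy condition, we obtain such an allocation explicitly, along with the exact asymptotics of the minimal PFS. On suitable instances, even the rate-optimal proportions lose a factor of order $n^\gamma$, for any given $0<\gamma<(m-1)/2$.

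*Key words:* Simulation optimization; robust ranking and selection; OCBA; input uncertainty; exact asymptotics.

## 1 Introduction

When competing system designs can be evaluated only by stochastic simulation, the chance of choosing the wrong one depends on how the replications are divided among them. Ranking and selection (R&S) studies this decision. The optimal computing budget allocation (OCBA) approach fixes the budget and seeks the division that makes an error least likely (Chen et al., 2000). Because the probability of false selection (PFS) is hard to handle, it is usually replaced by a Bonferroni bound or by its large deviations rate (Glynn & Juneja, 2004).

The input distributions of a simulation model are often uncertain. Fan et al. (2013, 2020) therefore proposed ranking each design by its worst mean over finitely many scenarios. Gao et al. (2017) brought this formulation into the OCBA framework. They replaced the PFS by a union bound involving all scenarios of the best design and the worst-case scenario of each other design. Their main result, Theorem 4, gives balance equations for the asymptotic optimum of that bound. Wan et al. (2024) optimized a different bound on the same $k+m-1$ scenarios, and Li et al. (2025) analyzed sequential procedures that concentrate on $k+m-1$ scenarios.

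Two other streams of work are close to ours. The first concerns optimal exponential rates. Kaufmann & Koolen (2017) found the same sparsity pattern for depth-two game trees in the fixed-confidence setting. You et al. (2023) showed that balance equations are insufficient when several alternatives are to be selected, and replaced them by conditions with dual variables, which Qin & You (2023) extended to general exploration problems. An optimal rate, however, determines the PFS only up to a factor $e^{o(n)}$. The second stream looks beyond the rate. For ordinary R&S, where $m=1$, Shi et al. (2024) expanded the PFS in the manner of Bahadur & Rao (1960) and derived allocation conditions from the truncated series.

In this paper, we solve the original allocation problem of Gao et al. (2017) up to a factor $1+o(1)$ in the PFS. We keep their setting of independent normal outputs, known parameters and real-valued static sample sizes, and we impose a positive minimum sample size. The results are as follows.

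- One convex program comes within a factor $56km^3 2^m$ of the minimal PFS, uniformly over means, variances and budgets.
- For every fixed instance, convex programming attains the minimal PFS up to a factor $1+o(1)$. One program suffices if no scenario mean lies strictly between the two smallest worst-case means. If $Q$ means lie there, $O((\log n)^{2Q})$ programs suffice.
- For regular instances, defined in Section 3.2, the minimal PFS is asymptotic to $Kn^{-\kappa}e^{-nG^*}$ with explicit constants, and an explicit allocation attains it.

To our knowledge, these are the first guarantees relative to the minimal PFS in robust R&S. The main new tool is a log-convex approximation of the probability that one normal sample mean exceeds the maximum of several others.

Section 2 states the problem and builds this approximation. Section 3 proves the guarantees and derives the explicit allocation. Section 4 measures the loss of earlier rules on examples, and Section 5 concludes.

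## 2 Problem Statement

This section fixes the notation and replaces the PFS by a tractable function with two-sided error bounds.

### 2.1 Preliminaries

There are $k\ge2$ designs with $m\ge1$ scenarios each, and smaller means are better. We use the following notation:

- $u=(i,j)$: scenario $j$ of design $i$, with mean $\mu_u$, variance $\sigma_u^2>0$ and sample size $n_u$;
- $\bar X_u\sim N(\mu_u,\sigma_u^2/n_u)$: the sample means, which are mutually independent;
- $b$: the design minimizing $\max_j\mu_{i,j}$, assumed unique; the designs $l\ne b$ are the *competitors*;
- $\mu^-=\max_j\mu_{b,j}$ and $\mu^+=\min_{l\ne b}\max_r\mu_{l,r}$, so that $\mu^-<\mu^+$;
- $d_u(x)$: equal to $x-\mu_u$ for a scenario of $b$, and to $\mu_u-x$ for a scenario of a competitor;
- $z_u(x)=\sqrt{n_u}\,d_u(x)/\sigma_u$;
- $e=(j,l)$: a *comparison*, which involves the scenarios $\mathcal N_e=\{(b,j),(l,1),\dots,(l,m)\}$;
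- $E_e=\{\bar X_{b,j}>\max_r\bar X_{l,r}\}$ and $p_e=P(E_e)$.

Other ties among the means are allowed. A scenario $u$ of a competitor is *low* if $\mu_u\le\mu^-$, and *intermediate* if $\mu^-<\mu_u<\mu^+$. Let $Q$ be the total number of intermediate scenarios, and let $q\le m-1$ be the largest number in any one competitor.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $\eta(z)=\phi(z)/\Phi(-z)$. We use the classical facts (Sampford, 1953)
$$
0<\eta'(z)=\eta(z)(\eta(z)-z)<1\quad(z\in\mathbb R),\qquad \max\{z,\sqrt{2/\pi}\}\le\eta(z)\le1+z\quad(z\ge0). \tag{1}
$$
Moreover, $\eta'(z)$ tends to $1$ as $z\to\infty$ and to $0$ as $z\to-\infty$. If $f>0$ and $(\log f)''\ge-B$ on $[x-\xi,x+\xi]$, then Taylor's formula and the arithmetic–geometric mean inequality give
$$
f(x+\xi)+f(x-\xi)\ge2f(x)e^{-B\xi^2/2}. \tag{2}
$$

### 2.2 Problem Formulation

The design with the smallest worst-case sample mean is selected, so $PFS(\mathbf n)=P(\bigcup_eE_e)$ for the allocation $\mathbf n=(n_u)$. Fix a minimum sample size $n_0>0$, which plays the role of the initial stage of an OCBA procedure. For $n\ge kmn_0$, the problem is
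$$
PFS^*(n)=\min_{\mathbf n\in\mathcal F_n}PFS(\mathbf n),\qquad \mathcal F_n=\Big\{\mathbf n:\ \sum_un_u=n,\ \ n_u\ge n_0\Big\}. \tag{3}
$$

Our approximation depends on a positive reference vector $\tau=(\tau_u)$. Set
$$
\Gamma_u(x)=\begin{cases}\Phi(-\sqrt{n_u}\,d_u(x)/\sigma_u),&d_u(x)\ge0,\\ \Phi(-\sqrt{\tau_u}\,d_u(x)/\sigma_u),&d_u(x)<0.\end{cases}
$$
For a comparison $e=(j,l)$, abbreviate the scenario $(b,j)$ by $0$ and $(l,r)$ by $r$. Define
$$
w_e^\tau=\sup_{x\ge\mu^-}\prod_{u\in\mathcal N_e}\Gamma_u(x),\qquad
J_e^\tau=\int_{\mu^-}^\infty\frac{\phi(z_0)}{\sqrt{d_0}}\Bigg[\sum_{r:\,d_r>0}\frac{\phi(z_r)^2}{d_r}\prod_{r'\ne r}\Gamma_{r'}^2\Bigg]^{1/2}dx, \tag{4}
$$
where $r,r'$ range over $1,\dots,m$. Finally, put
$$
U^\tau(\mathbf n)=\sum_e(w_e^\tau+J_e^\tau),\qquad V(\mathbf n)=U^{\mathbf n}(\mathbf n).
$$

**Theorem 1** *The following hold for every instance and all positive vectors $\mathbf n$ and $\tau$.*

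*(a) The function $\log U^\tau$ is convex and nonincreasing in $\mathbf n$. It does not depend on the sample sizes of low scenarios.*

*(b) $U^\tau$ is nondecreasing in $\tau$. Changing at most $h$ entries of $\tau$ in each competitor changes $U^\tau$ by a factor of at most $2^h$. If these entries increase by a factor of at most $1+\epsilon$, then $U^\tau$ increases by a factor of at most $(1+\epsilon)^{h/2}$.*

*(c) $PFS(\mathbf n)/(4m)\le V(\mathbf n)\le14km^2\,PFS(\mathbf n)$.*

**Proof.** (a) Fix $x\ge\mu^-$. The function $\log\phi(z_u)$ is affine and nonincreasing in $n_u$. If $d_u>0$, then
$$
\frac{\partial\log\Gamma_u}{\partial n_u}=-\frac{d_u^2}{2\sigma_u^2}\cdot\frac{\eta(z_u)}{z_u}.
$$
This is negative, and it increases with $n_u$ because $\eta'(z)<1<\eta(z)/z$. If $d_u\le0$, as is always the case for a low scenario, $\Gamma_u$ does not depend on $n_u$. Log-convexity is preserved by products, positive powers, suprema, sums and integrals, the last two by Hölder's inequality.

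(b) The vector $\tau$ enters only through factors $\Phi(y)$ with $y>0$, and each comparison involves one competitor. These factors lie in $[1/2,1]$. By concavity, $\Phi(\theta y)\le\theta\Phi(y)$ for $\theta\ge1$.

(c) Take $\tau=\mathbf n$ and drop the superscript. For a fixed $e$, let
$$
W(x)=W_e(x)=\prod_{u\in\mathcal N_e}\Phi(-z_u),\qquad a=\frac{\sqrt{n_{b,j}}}{\sigma_{b,j}}\eta(z_0),\qquad \beta_r=\frac{\sqrt{n_{l,r}}}{\sigma_{l,r}}\eta(z_r),\qquad\beta=\sum_r\beta_r .
$$
Then $W$ is log-concave, $W'=(\beta-a)W$ and $W\le p_e$. Conditioning on $\bar X_{b,j}$, or on $\max_r\bar X_{l,r}$, gives $p_e=\int_{\mathbb R}aW=\int_{\mathbb R}\beta W$.

For $x>\mu^-$, put $\tilde a=\eta(z_0)^2/d_0$ and $\tilde\beta=\sum_{r:d_r>0}\eta(z_r)^2/d_r$. Then $J_e=\int_{\mu^-}^\infty(\tilde a\tilde\beta)^{1/2}W$, and (1) gives
$$
a\le\tilde a\le a+\frac1{d_0},\qquad \sum_{r:d_r>0}\beta_r\le\tilde\beta\le\beta+\sum_{r:d_r>0}\frac1{d_r}. \tag{5}
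$$

*Lower bound on $V$.* By (5),
$$
a=\min(a,\beta)+(a-\beta)_+\le(\tilde a\tilde\beta)^{1/2}+\sum_{r:d_r\le0}\beta_r+(a-\beta)_+ .
$$
Since $W$ is unimodal and vanishes at infinity, $\int_{\mu^-}^\infty(a-\beta)_+W=w_e$. Also, $\int_{\mu_{l,r}}^\infty\beta_r=\log2$. Hence
$$
P\big(E_e,\ \bar X_{b,j}>\mu^-\big)=\int_{\mu^-}^\infty aW\le J_e+(1+m\log2)w_e. \tag{6}
$$
Any false selection not covered by these events has $\max_r\bar X_{l,r}\le\mu^-$ for some $l$. Choose $j^*$ with $\mu_{b,j^*}=\mu^-$. The last event has probability $2W_{(j^*,l)}(\mu^-)\le2w_{(j^*,l)}$. Therefore $PFS\le(3+m\log2)V\le4mV$.

*Upper bound on $V$.* By (1) and subadditivity of the square root,
$$
J_e\le\sum_{r:\,\mu_{l,r}>\mu_{b,j}}\ \int_{\mu_{b,j}}^{\mu_{l,r}}\frac{(1+z_0)(1+z_r)}{\sqrt{d_0d_r}}\,W\,dx. \tag{7}
$$
In term $r$, substitute $x=\mu_{b,j}+s(\mu_{l,r}-\mu_{b,j})$. Then $z_0=Z_0s$ and $z_r=Z_r(1-s)$ for constants $Z_0,Z_r>0$, and
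$$
\frac{dx}{\sqrt{d_0d_r}}=\frac{ds}{\sqrt{s(1-s)}},\qquad a\,dx=Z_0\eta(z_0)\,ds,\qquad\beta_r\,dx=Z_r\eta(z_r)\,ds .
$$
The product term satisfies
$$
\frac{z_0z_r}{\sqrt{s(1-s)}}=\sqrt{Z_0z_0\cdot Z_rz_r}\le\tfrac12(Z_0z_0+Z_rz_r).
$$
Since $\sqrt{1-s}\le\sqrt s+1-s$, we also have
$$
\frac{z_r}{\sqrt{s(1-s)}}\le Z_r+\frac{z_r}{\sqrt s}\le Z_r+Z_rz_r+\frac{Z_r}{\sqrt s}\mathbf 1\{s<Z_r^{-2}\}.
$$
The last summand has integral at most $2$, and a symmetric bound holds for $z_0$. Adding these estimates gives
$$
\frac{(1+z_0)(1+z_r)}{\sqrt{s(1-s)}}\le Z_0\big(1+\tfrac32z_0\big)+Z_r\big(1+\tfrac32z_r\big)+\chi(s),\qquad \chi\ge0,\quad\int_0^1\chi\le\pi+4 .
$$
By (1), $1+\frac32z\le2.76\,\eta(z)$ for $z\ge0$. Each term of (7) is therefore at most
$$
2.76\int(a+\beta_r)W+(\pi+4)\sup W\le13p_e .
$$
Thus $w_e+J_e\le14m\,p_e\le14m\,PFS$, and there are fewer than $km$ comparisons. $\square$

The probability $p_e$ is the integral of $W$ against either of the hazard rates $a$ and $\beta$. Formula (4) uses a slight enlargement of their geometric mean. This removes the powers of the sample sizes that would otherwise obstruct log-convexity.

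## 3 Selection Procedure

We first obtain allocations for every instance by convex programming. We then give an explicit rule for regular instances. In asymptotic statements, the instance and $n_0$ are fixed, and constants may depend on them.

### 3.1 Asymptotic Optimal Solution

For proportions $\alpha$ in the probability simplex, define
$$
I_u(x)=\frac{(d_u(x))_+^2}{2\sigma_u^2},\qquad H_j=\alpha_{b,j}I_{b,j},\qquad L_l=\sum_r\alpha_{l,r}I_{l,r},
$$
$$
G_e(\alpha)=\min_x\,[H_j(x)+L_l(x)],\qquad G(\alpha)=\min_eG_e(\alpha),\qquad G^*=\max_\alpha G(\alpha)>0 .
$$
Minima over $x$ may be restricted to the interval spanned by the means. Hence $G$ is continuous and concave. Two lemmas prepare the main theorem. Part (a) of the first is the usual large deviations calculation, as in Glynn & Juneja (2004).

**Lemma 2** *(a) Uniformly on $\mathcal F_n$, with $\alpha=\mathbf n/n$ and a constant $C$,*
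$$
C^{-1}n^{-(m+1)/2}e^{-nG_e(\alpha)}\le p_e\le e^{-nG_e(\alpha)}.
$$
*Consequently, $PFS(\mathbf n)=O(PFS^*(n))$ implies $G(\mathbf n/n)\to G^*$.*

*(b) There is $\zeta\in(0,(\mu^+-\mu^-)/2)$ such that, whenever $G(\alpha)\ge G^*/2$, $j\ne j'$ and $l\ne l'$, each of*
$$
L_l(\mu^-+\zeta),\qquad H_j(\mu^+-\zeta),\qquad\min_x(H_j+L_l+L_{l'}),\qquad\min_x(H_j+H_{j'}+L_l)
$$
*is at least $G(\alpha)+\zeta$.*

**Proof.** (a) In standardized coordinates, $E_e$ is a convex set at distance $\sqrt{2nG_e}$ from the origin. It lies in a half-space at that distance, which gives the upper bound. For the lower bound, use $p_e\ge W_e(x)$ at a minimizer of $H_j+L_l$, and apply (1) to each factor.

Thus $\log PFS=-nG(\mathbf n/n)+O(\log n)$. If $\alpha^*$ maximizes $G$, the allocation $n_u=n_0+(n-kmn_0)\alpha_u^*$ has $nG(\mathbf n/n)\ge nG^*-O(1)$. The last claim follows.

(b) The functions $H_j$ and $L_l$ are continuously differentiable, and each has zero derivative exactly where it vanishes. Suppose one of them vanishes at $x$. The other is then at least $G>0$, so their sum has nonzero derivative at $x$ and is not minimal there. Hence
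$$
H_j(x)=0\ \Rightarrow\ L_l(x)>G,\qquad L_l(x)=0\ \Rightarrow\ H_j(x)>G. \tag{8}
$$
Every $H_j$ vanishes at $\mu_{b,j}$, and some $L_l$ vanishes at $\mu^+$. So $L_l(\mu^-)>G$ and $H_j(\mu^+)>G$ for all $l$ and $j$.

Next, $H_j+L_l+L_{l'}>G$ at every $x$. This is immediate if $L_{l'}(x)>0$, and it follows from (8) otherwise. The other triple sum is treated in the same way. Continuity and compactness of $\{\alpha:G(\alpha)\ge G^*/2\}$ give a uniform $\zeta$. $\square$

Write $\omega_n=n^{-1/2}\log n$.

**Lemma 3** *Uniformly over $\mathbf n\in\mathcal F_n$ with $G(\mathbf n/n)\ge G^*/2$:*

*(a) $\sum_ep_e=(1+O(1/n))\,PFS(\mathbf n)$.*

*(b) $U^\tau(\mathbf n)=(1+O(\omega_n))\,PFS(\mathbf n)$ for every $\tau$ that agrees with $\mathbf n$ on the low and intermediate scenarios.*

**Proof.** Call a quantity *negligible* if it is $O(1/n)\,PFS$. By Lemma 2(a), any polynomial in $n$ times $e^{-n(G+\zeta)}$ is negligible.

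(a) If two distinct comparisons share $j$ or share $l$, the convex-set bound above and Lemma 2(b) give $P(E_e\cap E_{e'})\le e^{-n(G+\zeta)}$. Otherwise the two events are independent, and the probability is at most $e^{-2nG}$. The Bonferroni inequalities give (a).

(b) Let $\mathcal I=[\mu^-+\zeta,\mu^+-\zeta]$. Outside $\mathcal I$, Lemma 2(b) and the bound $\Phi(-z)\le e^{-z_+^2/2}$ give $W_e\le e^{-n(G+\zeta)}$. In (7) we have $z_0,z_r=O(\sqrt n)$, and $\int dx/\sqrt{d_0d_r}=\pi$. So points outside $\mathcal I$ contribute negligibly to $w_e$ and $J_e$.

The same holds for $w_e^\tau$ and $J_e^\tau$, since replacing $\mathbf n$ by $\tau$ changes each $\Gamma_u$ by a factor of at most $2$. On $\mathcal I$, the replacement changes nothing. It is therefore enough to treat $\tau=\mathbf n$.

The proportions $\alpha_{b,j}$ are bounded away from zero, because $H_j(\mu^+)\ge G^*/2$. Hence $a\ge n/C$ on $[\mu^-+\zeta/2,\infty)$. By (1), $(\log W)''\ge-Cn$ everywhere. For $x\in\mathcal I$ and large $n$, inequality (2) gives
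$$
p_e\ge\frac nC\int_0^{1/\sqrt n}[W(x+\xi)+W(x-\xi)]\,d\xi\ge\frac{\sqrt n}{C'}\,W(x).
$$
Thus $w_e=O(n^{-1/2})\,PFS$. The probability $P(\max_r\bar X_{l,r}\le\mu^-)$ is negligible, so (6) yields
$$
J_e\ge p_e-O(n^{-1/2})\,PFS .
$$

For the reverse inequality, note that $\tilde a\le a+1/\zeta=O(n)$ on $\mathcal I$. There, (5) gives
$$
(\tilde a\tilde\beta)^{1/2}\le\frac{a+\beta}2+\frac1{2\zeta}+\sum_{r:\,d_r\ge1/n}\frac1{2d_r}+\sum_{r:\,0<d_r<1/n}\sqrt{\frac{Cn}{d_r}} .
$$
The first term, integrated against $W$, is at most $p_e$. The remaining terms have Lebesgue integral $O(\log n)$ over $\mathcal I$, and $W\le w_e$. Hence $J_e\le p_e+O(\omega_n)\,PFS$. Summing over $e$ and using (a) proves (b). $\square$

Consider the convex program
$$
\min\ \log U^\tau(\mathbf n)\qquad\text{s.t.}\quad\mathbf n\in\mathcal F_n,\quad n_u=n_0\ \text{ for every low }u. \tag{9}
$$
We define two allocations from it.

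- Let $\hat{\mathbf n}$ solve (9) when all entries of $\tau$ equal $n_0$. Write $U^0$ for $U^\tau$ with this choice.
- Given $\epsilon\in(0,1]$, let each intermediate entry $\tau_u$ range over the grid $n_0(1+\epsilon)^i$, $i=0,\dots,\lceil\log_{1+\epsilon}(n/n_0)\rceil$. Keep the other entries at $n_0$. For each such $\tau$, solve (9) with the added constraints $n_u\le\tau_u$ for intermediate $u$. Let $(\tilde\tau,\tilde{\mathbf n})$ be the pair with the smallest objective value.

**Theorem 4** *(a) For every instance and every budget $n\ge kmn_0$,*
$$
PFS(\hat{\mathbf n})\le56\,km^32^m\,PFS^*(n).
$$

*(b) For every fixed instance,*
$$
PFS(\hat{\mathbf n})\le2^q(1+O(\omega_n))\,PFS^*(n).
$$
*In particular, the ratio tends to one if there is no intermediate scenario.*

*(c) For every fixed instance, uniformly in $\epsilon\in(0,1]$,*
$$
PFS(\tilde{\mathbf n})\le(1+\epsilon)^{q/2}(1+O(\omega_n))\,PFS^*(n).
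$$
*With $\epsilon=1/\log n$, the ratio tends to one and $O((\log n)^{2Q})$ convex programs are solved.*

**Proof.** Let $\mathbf n^*$ solve (3). Form $\mathbf n'$ by reducing every low scenario to $n_0$ and giving the released budget to a scenario of $b$. By Theorem 1(a), $U^\tau(\mathbf n')\le U^\tau(\mathbf n^*)$ for every $\tau$. With Theorem 1(b), this gives
$$
U^0(\hat{\mathbf n})\le U^0(\mathbf n')\le U^0(\mathbf n^*)\le V(\mathbf n^*). \tag{10}
$$
Now choose $\tau$ by rounding the intermediate entries of $\mathbf n^*$ up to the grid. Then $\mathbf n'$ is feasible for the corresponding program, so
$$
U^{\tilde\tau}(\tilde{\mathbf n})\le U^\tau(\mathbf n')\le U^\tau(\mathbf n^*)\le(1+\epsilon)^{q/2}V(\mathbf n^*). \tag{11}
$$
Theorem 1 gives $PFS\le4m2^mU^\tau$ for every $\tau$, and $V(\mathbf n^*)\le14km^2PFS^*(n)$. Combined with (10), these prove (a). Combined with (11), they show that $PFS(\tilde{\mathbf n})=O(PFS^*(n))$, uniformly in $\epsilon$.

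By Lemma 2(a), Lemma 3 therefore applies to $\mathbf n^*$, $\hat{\mathbf n}$ and $\tilde{\mathbf n}$ for large $n$. In particular, $V(\mathbf n^*)=(1+O(\omega_n))PFS^*(n)$.

Let $\tau'$ equal $\hat{\mathbf n}$ on intermediate scenarios and $n_0$ elsewhere. It agrees with $\hat{\mathbf n}$ on low scenarios too, so
$$
PFS(\hat{\mathbf n})=(1+O(\omega_n))\,U^{\tau'}(\hat{\mathbf n})\le(1+O(\omega_n))\,2^qU^0(\hat{\mathbf n}).
$$
Together with (10), this proves (b).

Define $\tau'$ from $\tilde{\mathbf n}$ in the same way. The added constraints ensure $\tau'\le\tilde\tau$, and hence $PFS(\tilde{\mathbf n})\le(1+O(\omega_n))U^{\tilde\tau}(\tilde{\mathbf n})$. Now (11) proves (c). $\square$

The theorem identifies where convexity fails. A competitor's scenario whose mean is below the level $x$ can still produce a sample mean above $x$ by chance. This helps the selection, and more replications make it less likely. Asymptotically only levels between $\mu^-$ and $\mu^+$ matter, so only intermediate scenarios can be helped by sampling at one level and hurt at another.

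**Remark 1** Since $U^0$ is nonincreasing, rounding $\hat{\mathbf n}$ up to integers preserves the bound in Theorem 4(a). The rounding uses fewer than $km$ extra replications.

### 3.2 Explicit Selection Procedure

Let $\alpha^*$ maximize $G$. Let $\mathcal S$ be its support and $\mathcal E=\{e:G_e(\alpha^*)=G^*\}$ the set of binding comparisons. By the proof of Lemma 2(b), both $H_j$ and $L_l$ are positive at a minimizer of $H_j+L_l$. Thus $\mathcal S$ contains all scenarios of $b$, and the minimizer $x_e$ is unique by strict convexity of $H_j$ where it is positive.

The gradient $g_e$ of $G_e$ at $\alpha^*$ has entries $g_{e,u}=I_u(x_e)\mathbf 1\{u\in\mathcal N_e\}$, and $g_e\cdot\alpha^*=G_e(\alpha^*)$. The KKT conditions, of the type used by You et al. (2023), provide a probability vector $\lambda$ supported in $\mathcal E$ with
$$
\sum_e\lambda_eg_{e,u}\le G^*\quad\text{for all }u,\qquad\text{with equality for }u\in\mathcal S. \tag{12}
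$$
Conversely, such conditions certify optimality, because every $\alpha$ satisfies
$$
G(\alpha)\le\sum_e\lambda_eG_e(\alpha)\le\sum_e\lambda_e\,g_e\cdot\alpha\le G^*. \tag{13}
$$

We call an instance *regular* if:

- (R1) the maximizer $\alpha^*$ is unique;
- (R2) the vectors $(g_{e,u})_{u\in\mathcal S}$, $e\in\mathcal E$, are linearly independent;
- (R3) the inequality in (12) is strict for $u\notin\mathcal S$;
- (R4) $x_e\ne\mu_u$ for all $e\in\mathcal E$ and $u\in\mathcal N_e\cap\mathcal S$.

By (R2), $\lambda$ is then unique. For $e=(j,l)\in\mathcal E$, define
$$
\mathcal S_e=\{(l,r)\in\mathcal S:\mu_{l,r}>x_e\},\qquad s_e=|\mathcal S_e|\ge1,
$$
$$
v_e=\frac{\alpha^*_{b,j}}{\sigma_{b,j}^2}+\sum_{u\in\mathcal S_e}\frac{\alpha_u^*}{\sigma_u^2},\qquad
c_e=\Big(\frac{\alpha^*_{b,j}}{\sigma_{b,j}^2v_e}\Big)^{1/2}\prod_{u\in\mathcal S_e}(4\pi\alpha_u^*g_{e,u})^{-1/2},
$$
$$
\hat p_e(\mathbf n)=c_e\,n^{-s_e/2}\exp\Big(-\sum_{u\in\mathcal S}g_{e,u}n_u\Big)\prod_{u\in\mathcal N_e\setminus\mathcal S}\Phi(-z_u(x_e)).
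$$

**Lemma 5** *Let the instance be regular and $e\in\mathcal E$. If $\mathbf n/n\to\alpha^*$, then $p_e\ge(1-o(1))\hat p_e$. If $\mathbf n=n\alpha^*+O(\log n)$, then $p_e\sim\hat p_e$.*

**Proof.** Write $p_e=\int\rho$, where $\rho=aW$ is the density of $\bar X_{b,j}$ times $\prod_r\Phi(-z_r)$. We have
$$
-(\log\rho)''=\frac{n_{b,j}}{\sigma_{b,j}^2}+\sum_r\frac{n_{l,r}}{\sigma_{l,r}^2}\,\eta'(z_r).
$$
This is at least $n/C$ everywhere. By (R4), and because $n_u=o(n)$ outside $\mathcal S$, it equals $n(v_e+o(1))$ uniformly on a fixed neighborhood of $x_e$. Integrating (2) over that neighborhood gives
$$
p_e\ge(1-o(1))\,\rho(x_e)\sqrt{2\pi/(nv_e)} .
$$
The right side is asymptotic to $\hat p_e$. To see this, use $\Phi(-z)\sim\phi(z)/z$ for the scenarios in $\mathcal S_e$, and note that the factors of the other scenarios of $l$ in $\mathcal S$ tend to one.

If $\mathbf n=n\alpha^*+O(\log n)$, then (1) gives
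$$
(\log\rho)'(x_e)=-n(H_j+L_l)'(x_e)+O(\log n)=O(\log n),
$$
with $H_j$ and $L_l$ formed from $\alpha^*$. This is $o(\sqrt n)$. Taylor's formula and the two curvature estimates therefore give the matching upper bound on $\int\rho$. $\square$

For $u\notin\mathcal S$, put
$$
\psi_u(t)=G^*t+\sum_{e\in\mathcal E:\,u\in\mathcal N_e}\lambda_e\log\Phi\big(-\sqrt t\,d_u(x_e)/\sigma_u\big).
$$
By (R3), $\psi_u(t)/t$ has a positive limit as $t\to\infty$, so $\psi_u$ has a minimizer $t_u$ on $[n_0,\infty)$. Define
$$
\kappa=\frac12\sum_{e\in\mathcal E}\lambda_es_e,\qquad K=\prod_{e:\lambda_e>0}\Big(\frac{c_e}{\lambda_e}\Big)^{\lambda_e}\exp\Big(\sum_{u\notin\mathcal S}\psi_u(t_u)\Big).
$$

**Allocation Procedure for Regular Instances**

1. Maximize $G$, and compute $\alpha^*$, the levels $x_e$ and the multipliers $\lambda_e$.
2. Set $n_u^\circ=t_u$ for $u\notin\mathcal S$. For $e\in\mathcal E$, let $\pi_e=\prod_{u\in\mathcal N_e\setminus\mathcal S}\Phi(-\sqrt{t_u}\,d_u(x_e)/\sigma_u)$.
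3. Put $\lambda_e'=\lambda_e$ if $\lambda_e>0$, and $\lambda_e'=1/n$ otherwise. Find the minimum-norm solution $y$ of
$$
\sum_{u\in\mathcal S}g_{e,u}y_u=\Big(\kappa-\frac{s_e}2\Big)\log n+\log\frac{c_e\pi_e}{\lambda_e'K},\qquad e\in\mathcal E. \tag{14}
$$
4. Set $n_u^\circ=n\alpha_u^*+y_u$ for $u\in\mathcal S$.

**Theorem 6** *For a regular instance, $\mathbf n^\circ\in\mathcal F_n$ for all large $n$, and*
$$
PFS(\mathbf n^\circ)\sim PFS^*(n)\sim Kn^{-\kappa}e^{-nG^*}.
$$
*Moreover, every feasible sequence with $PFS(\mathbf n)\sim PFS^*(n)$ satisfies*
$$
\mathbf n/n\to\alpha^*,\qquad\psi_u(n_u)\to\psi_u(t_u)\ \ (u\notin\mathcal S),\qquad p_e/PFS\to\lambda_e\ \ \text{for all }e .
$$

**Proof.** By the equalities in (12), every positive vector $\mathbf n$ satisfies
$$
\prod_{e:\lambda_e>0}\Big(\frac{\hat p_e}{\lambda_e}\Big)^{\lambda_e}=Kn^{-\kappa}\exp\Big(-G^*\sum_un_u+\sum_{u\notin\mathcal S}[\psi_u(n_u)-\psi_u(t_u)]\Big). \tag{15}
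$$
By (R2), system (14) is solvable and $y=O(\log n)$. The system says precisely that
$$
\hat p_e(\mathbf n^\circ)=\lambda_e'Kn^{-\kappa}e^{-nG^*},\qquad e\in\mathcal E .
$$
Substituting this into (15) shows that $\sum_un_u^\circ=n$, so $\mathbf n^\circ$ is feasible for large $n$. Comparisons outside $\mathcal E$ are exponentially negligible by Lemma 2(a). Lemmas 3(a) and 5 now give $PFS(\mathbf n^\circ)\sim Kn^{-\kappa}e^{-nG^*}$.

For the converse, take any feasible sequence with $PFS(\mathbf n)\sim PFS^*(n)$, such as the exact minimizers. Lemma 2(a) and (R1) give $\mathbf n/n\to\alpha^*$. Put $\bar p_e=p_e/\sum_{e'}p_{e'}$ and
$$
D=\sum_{e:\lambda_e>0}\lambda_e\log(\lambda_e/\bar p_e)\ge0 .
$$
As in the duality argument of geometric programming (Duffin et al., 1967), we write $\sum_ep_e=e^D\prod_{e:\lambda_e>0}(p_e/\lambda_e)^{\lambda_e}$. Lemmas 3(a) and 5, together with (15), yield
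$$
PFS(\mathbf n)\ge(1-o(1))\,Kn^{-\kappa}e^{-nG^*}\exp\Big(D+\sum_{u\notin\mathcal S}[\psi_u(n_u)-\psi_u(t_u)]\Big).
$$
Every term in the last exponent is nonnegative, which proves the lower bound on $PFS^*(n)$. Comparison with $\mathbf n^\circ$ forces each of these terms to tend to zero. Finally, $D\to0$ implies $\bar p_e\to\lambda_e$. $\square$

Theorem 6 replaces the balancing of exponents by a finer rule: comparison $e$ should account for a share $\lambda_e$ of the total error. Since the binding comparisons can have different prefactors $n^{-s_e/2}$, meeting this rule can require transfers of order $\log n$. Scenarios outside $\mathcal S$ receive bounded sample sizes, each determined by a one-dimensional problem.

The next result covers a class in which the support chosen by Gao et al. (2017) is correct. Its sparsity argument parallels that of Kaufmann & Koolen (2017).

**Corollary 7** *Suppose each competitor $l$ has a unique worst-case scenario $r_l$, and no other scenario of $l$ has a smaller variance. Suppose also that the means $\mu_{b,j}$ are distinct and the means $\mu_{l,r_l}$ are distinct. Then the instance is regular, $\mathcal S$ consists of the scenarios $(b,j)$ and $(l,r_l)$, and $PFS^*(n)\sim Kn^{-1/2}e^{-nG^*}$.*

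**Proof.** For $r\ne r_l$, we have $I_{l,r}<I_{l,r_l}$ wherever $I_{l,r}>0$. So (12) is strict at $(l,r)$ for every maximizer. This identifies $\mathcal S$ and proves (R3). Condition (R4) and $s_e=1$ follow from $\mu_{b,j}<x_e<\mu_{l,r_l}$.

With $\theta_u=\sigma_u^2/\alpha_u$ on $\mathcal S$, the condition $G(\alpha)\ge G^*$ becomes
$$
\theta_{b,j}+\theta_{l,r_l}\le(\mu_{l,r_l}-\mu_{b,j})^2/(2G^*)\qquad\text{for all }j,l .
$$
The midpoint in $\theta$ of two distinct maximizers would satisfy these constraints and have $\sum_u\sigma_u^2/\theta_u<1$. Rescaling would then give a rate above $G^*$. This proves (R1).

If $(j,l)$ and $(j',l')$ both bind, compare their two equalities with the constraints for $(j,l')$ and $(j',l)$. This standard exchange argument gives
$$
(\mu_{b,j}-\mu_{b,j'})(\mu_{l,r_l}-\mu_{l',r_{l'}})\ge0 .
$$
Suppose the bipartite graph with edge set $\mathcal E$ had a cycle. Take the $j$ on the cycle with the largest mean, and let $l,l'$ be its neighbors on the cycle, with $\mu_{l,r_l}<\mu_{l',r_{l'}}$. The other neighbor $j'$ of $l'$ violates the last inequality. So the graph is a forest. On $\mathcal S$, each $g_e$ is supported exactly on the two ends of its edge, and removing leaves one at a time proves (R2). $\square$

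## 4 Examples

We give three analytical comparisons with earlier rules. No simulation experiments are reported.

**Example 1: the balance equations do not imply optimality.** Let
$$
\mathcal R_{jl}=\frac{(\mu_{l,r_l}-\mu_{b,j})^2}{2(\sigma_{b,j}^2/\alpha_{b,j}+\sigma_{l,r_l}^2/\alpha_{l,r_l})}.
$$
The conditions in Theorem 4 of Gao et al. (2017) are that:

- $\sum_j\alpha_{b,j}^2/\sigma_{b,j}^2=\sum_{l\ne b}\alpha_{l,r_l}^2/\sigma_{l,r_l}^2$;
- $\min_l\mathcal R_{jl}$ does not depend on $j$;
- $\min_j\mathcal R_{jl}$ does not depend on $l$.

Take three designs with unit variances and mean vectors $(0,-1)$, $(1,-1)$ and $(2,-1)$. For $\theta\in(0,1/2]$, let $Z=2/\theta+2/(4-\theta)$ and set
$$
\alpha_{1,1}=\alpha_{2,1}=\frac1{\theta Z},\qquad\alpha_{1,2}=\alpha_{3,1}=\frac1{(4-\theta)Z}.
$$
The first condition holds by symmetry. Also,
$$
\mathcal R_{13}=\mathcal R_{22}=\frac1{2Z},\qquad\mathcal R_{12}=\frac1{4\theta Z}\ge\frac1{2Z},\qquad\mathcal R_{23}=\frac9{4(4-\theta)Z}>\frac1{2Z}.
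$$
So all three conditions hold for every such $\theta$. Yet the decay rate of both the PFS and their union bound is $1/(2Z)=\theta(4-\theta)/16$, which can be arbitrarily close to zero. The conditions are therefore not sufficient as stated. This is the robust counterpart of the phenomenon found by You et al. (2023).

**Example 2: the test problems of Gao et al. (2017).** Their first three test problems have $k=20$, $m=5$ and $\mu_{i,j}=i+j-1$. Here $\mu^-=5$, $\mu^+=6$ and $q=0$. By Theorem 4(b), the single program defining $\hat{\mathbf n}$ attains the minimal PFS up to a factor $1+O(\omega_n)$. Their first and third problems also satisfy Corollary 7.

In their second problem, $\sigma_{i,j}=6.5+0.5j$. Every binding level satisfies $x_e<6$ by Lemma 2(b), and
$$
(20-x)/7>(24-x)/9\qquad\text{for }x<6 .
$$
Thus $I_{20,1}(x_e)>I_{20,5}(x_e)$. By (12), every maximizer of $G$ gives proportion zero to $(20,5)$, the worst-case scenario of design 20. Any fixed proportions confined to their $k+m-1$ scenarios therefore have a PFS exponentially larger than the minimum.

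**Example 3: the optimal rate can still lose a power of $n$.** Fix $m\ge2$ and $0<\gamma<(m-1)/2$. We construct a regular instance with $k=2$ on which every feasible sequence $\mathbf n=n\alpha^*+O(1)$ satisfies
$$
PFS(\mathbf n)/PFS^*(n)\asymp n^\gamma .
$$

Choose a positive probability vector $\lambda$ with $\sum_j\lambda_j(m+1-j)=1+2\gamma$. Let $x_j=2j-1$ and $f(x)=\sum_{r=1}^m(2r-x)_+^2$, and take $T>f(1)$. Define
$$
\mu_{1,j}=x_j-\frac{2(T-f(x_j))}{|f'(x_j)|},\qquad\sigma_{1,j}^2=\lambda_j(x_j-\mu_{1,j})^2,\qquad\alpha^*_{1,j}=\frac{\lambda_j(T-f(x_j))}T,
$$
$$
\mu_{2,r}=2r,\qquad\sigma_{2,r}^2=\sum_j\lambda_j(2r-x_j)_+^2,\qquad\alpha^*_{2,r}=\frac{\sigma_{2,r}^2}T .
$$
Design 1 is best, and the proportions are positive and sum to one. We have $L_2=f/(2T)$. The convex function $H_j+L_2$ has derivative zero and value $1/2$ at $x_j$. Moreover, (12) holds with equality in every scenario, with right side $1/2$. By (13), $\alpha^*$ is optimal and $G^*=1/2$.

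Any maximizer $\alpha$ must give equality in (13), so its own $H_j+L_2$ also has derivative zero and value $1/2$ at $x_j$. Eliminating $\alpha_{1,j}$ from these two equations gives
$$
\sum_{r\ge j}\frac{\alpha_{2,r}}{\sigma_{2,r}^2}(2r-x_j)(2r-\mu_{1,j})=1,\qquad j=1,\dots,m .
$$
This system is triangular with positive diagonal, so (R1) holds. Only comparison $j$ involves scenario $(1,j)$, which gives (R2). Condition (R3) is vacuous, and (R4) holds by construction.

Comparison $j$ has $s_e=m+1-j$, so Theorem 6 gives $PFS^*(n)\sim Kn^{-1/2-\gamma}e^{-n/2}$. For $\mathbf n=n\alpha^*+O(1)$, Lemmas 3(a) and 5 give $PFS(\mathbf n)\asymp n^{-1/2}e^{-n/2}$, which proves the claim.

No regular instance has a loss exponent above $(m-1)/2$. Indeed, the same lemmas show that the exponent is $\kappa-\frac12\min_{e\in\mathcal E}s_e$, and $1\le s_e\le m$.

## 5 Conclusions

We compared static allocations for robust R&S with the minimum of the true PFS, for independent normal outputs and real-valued sample sizes of at least $n_0$. A log-convex approximation gives a guarantee at every budget, with a factor depending only on $k$ and $m$. It also gives a ratio tending to one for every fixed instance, after a grid search over the intermediate scenarios. For regular instances, the allocation and the leading constant of the minimal PFS are explicit.

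Three limitations remain. The finite-budget factor is exponential in $m$, and the grid search is exponential in $Q$; we do not know whether either dependence is necessary. The $1+o(1)$ guarantees ignore integrality. Finally, like the theorem of Gao et al. (2017), our results use the true parameters. They are not guarantees for sequential procedures that estimate those parameters, which face known obstructions even in ordinary R&S (Goldberger, 2026; Li & Wan, 2026).
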